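# Sharp smoothness thresholds for stochastic Stackelberg–Nash–Cournot equilibrium with small leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the followers' costs must be to guarantee that sufficiently small leaders have a pure stochastic Stackelberg–Nash–Cournot equilibrium. The inverse demand $p$ is smooth, with $p'<0$ and $p'+Zp''\le0$. The demand shock is additive and has a compactly supported density of bounded variation. The $N$ followers have costs of class $C^{2,\alpha}$, $0\le\alpha\le1$, with positive second derivatives. If $p$ is affine or $N=1$, any $\alpha$ suffices. Otherwise the exact requirement is $\alpha>1/2$ when $(N-1)\sup Zp''/p'\le1$, and $\alpha=1$ when this inequality fails. Whenever the requirement is not met, there are followers against whom two arbitrarily small leaders with suitable quadratic costs have no equilibrium. For $N\ge2$, a leader size that works for all follower costs exists only if demand is affine, and we compute it exactly.

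*Keywords:* Stackelberg–Nash–Cournot equilibrium; Multi-leader–follower game; Nonexistence; Young integral

*Mathematics Subject Classifications 2020:* 91A65; 91B54; 90C33

## 1. Introduction

Consider a market for a homogeneous product with two groups of suppliers. The *leaders* fix their quantities while demand is still uncertain. The $N$ *followers* observe these quantities and the realized demand, and then play a Cournot game. In a stochastic Stackelberg–Nash–Cournot equilibrium, each leader maximizes its expected profit, anticipating the followers and taking the other leaders' quantities as given. We consider pure strategies only.

The model with one leader was studied by Sherali *et al.* [14], and with random demand by De Wolf and Smeers [5] and Xu [16]. Xu also considered two leaders, with affine demand and quadratic costs, and asked whether an equilibrium exists more generally.

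Sherali [13] and Julien [7] gave sufficient conditions for deterministic markets with several leaders. The work closest to ours is that of DeMiguel and Xu [4], who proved existence and uniqueness under uncertainty. Their argument rests on convexity of the followers' aggregate response, which holds in particular for affine demand and quadratic costs. Later work relies on convexity of the leaders' problems or on a potential [3,8].

On the negative side, equilibria can fail to exist in Cournot games with irregular demand [9,11] and in general multi-leader–follower games [10]. Cai *et al.* [2] found deterministic markets with forward contracts and capacity-constrained followers that have no symmetric equilibrium. These examples do not tell us what happens under a continuously distributed shock, which might average the irregularities away.

In this article we find exactly how much this averaging achieves. We work with an additive shock, as in [16, Section 5], and test a weak form of existence: given the followers, do all sufficiently small leaders have an equilibrium? Let $p$ be the inverse demand, and put
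$$\kappa=\sup_{Z\ge0}\frac{Zp''(Z)}{p'(Z)}\in[0,\infty].$$
Under Assumptions 2.1 and 2.2 below, the answer is positive for all follower costs of class $C^{2,\alpha}$ precisely in the following cases.

| Market | Necessary and sufficient smoothness |
|---|---|
| $N=1$, or $p$ affine | $\alpha\ge0$ |
| $N\ge2$, $p$ not affine, $(N-1)\kappa\le1$ | $\alpha>1/2$ |
| $N\ge2$, $(N-1)\kappa>1$ | $\alpha=1$ |

The critical number of derivatives is therefore $2$, $5/2$ or $3$, whatever the density of the shock. For $p(Z)=p_0-Z-Z^2$, the three rows correspond to $N=1$, $N=2$ and $N\ge3$. The positive statements need no convexity of the followers' response. The negative ones show that Xu's question has a negative answer for *every* admissible nonaffine demand (up to an additive constant), *every* admissible density and *every* $N\ge2$.

The exponent $5/2$ arises as follows. The curvature of the price faced by a leader involves third derivatives of the followers' costs. Averaging over the shock turns these terms into a line integral along the path traced by the second derivatives. With affine demand the integrand is an exact differential, up to bounded terms. Otherwise it has a nonzero curl, proportional to $(p'')^3(q_i-q_j)^3$, where $q_i,q_j$ are two followers' outputs. Small oscillations in two cost functions then contribute the area they enclose, and a Hölder norm controls this area only above the exponent $1/2$. This last fact goes back to Young [17] and is basic to rough path theory [6]. What we add is its role in the equilibrium problem.

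Section 2 describes the model and Section 3 analyses the followers' equilibrium. Section 4 proves existence and Section 5 proves nonexistence. Section 6 asks for a leader size that does not depend on the followers' costs.

## 2. Mathematical description of the market

At total supply $Z$ the price is $p(Z)+t$, where the shock $t$ has density $\rho$. We write $b=-p'$. The following assumptions hold throughout.

**Assumption 2.1** The function $p$ is $C^\infty$ on $[0,\infty)$, with $b(Z)>0$ and $b(Z)+Zb'(Z)\ge0$. The density $\rho$ has bounded variation on $\mathbb R$ and vanishes outside $[0,T]$.

The two inequalities are those of [16, Assumption 2.3]. They imply
$$b(Z)+qb'(Z)\ge0\quad\text{for }0\le q\le Z,\tag{1}$$
with strict inequality if $q<Z$. They also show that $Zb(Z)$ is nondecreasing, so that $p(Z)\to-\infty$ as $Z\to\infty$.

**Assumption 2.2** The followers' costs $c_1,\dots,c_N$ are $C^2$ on $[0,\infty)$, with $c_i''>0$. The leaders' costs are convex and $C^2$.

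A cost is of class $C^{2,\alpha}$ if its second derivative is $\alpha$-Hölder on bounded intervals; $C^{2,0}$ means $C^2$. "Smooth" means $C^\infty$.

Adding one constant to $p$ and to all marginal costs changes no profit. We therefore impose no sign on marginal costs. After such a shift, every example below satisfies Assumptions 2.2, 2.3 and 2.5 of [16].

*Followers' problem* Let $X\ge0$ be the leaders' total supply. By (1), each follower's profit is concave in its own output. A Cournot equilibrium $\mathbf q=(q_1,\dots,q_N)$ is thus a solution of
$$0\le q_i\ \perp\ c_i'(q_i)+b(Z)q_i-p(Z)-t\ge0,\qquad Z=X+\sum_jq_j.\tag{2}$$
The solution is unique by Lemma 3.1. We denote the resulting price and its expectation by
$$\pi(X,t)=p(Z(X,t))+t,\qquad P(X)=\int_0^T\pi(X,t)\rho(t)\,dt.$$

*Leaders' problem* A leader with cost $C$, whose rivals supply $y$ in total, maximizes $xP(x+y)-C(x)$ over $x\ge0$.

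**Definition 2.3** An *equilibrium* is a vector of leaders' quantities, each of which is a global maximizer given the others. A leader has *size* $K>0$ if $C'(K)\ge p(K)+T$.

The size plays the role of the bound $q^u$ in [16]. We shall see that $P'<0$. Since $P(X)\le p(X)+T$, a leader of size $K$ has negative marginal profit at every $x\ge K$. Its best responses therefore exist and lie in $[0,K)$.

## 3. Properties of the followers' equilibrium

### 3.1 *Stability and first derivatives*

Existence and uniqueness for (2) are well known [14,16]. We use the reduction to one equation from [15], which also gives stability with respect to the costs.

**LEMMA 3.1** *For $X\ge0$ and $t\in\mathbb R$, system (2) has a unique solution. Its total $Z$ is strictly increasing in $X$, and either $Z=X$ or $p(Z)+t>\min_ic_i'(0)$. If $\tilde{\mathbf q}$ is the solution for data $(\tilde X,\tilde t,\tilde c)$ and both totals are at most $\bar Z$, then*
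$$|\tilde q_i-q_i|\le|\tilde X-X|+\frac{N\Delta}{\min_{[0,\bar Z]}b},\qquad \Delta=|\tilde t-t|+\max_j\max_{[0,\bar Z]}|\tilde c_j'-c_j'|.\tag{3}$$

*Proof* With $Z$ held fixed, the $i$th complementarity condition has a unique solution $\sigma_i(Z,t)$. It is continuous, and Lipschitz in $t$ with constant $1/b(Z)$. Put $H(Z)=Z-\sum_i\sigma_i(Z,t)$. Then (2) reduces to $H(Z)=X$. This equation is solvable because $H(0)\le0$ and $H(Z)=Z$ for large $Z$.

Suppose $H(Z)\ge0$. Then $q=\sigma_i(Z,t)\le Z$, so $b(z)q-p(z)$ is nondecreasing for $z\ge Z$ by (1). Hence $\sigma_i(z,t)\le\sigma_i(Z,t)$ and $H(z)-H(Z)\ge z-Z$ for $z\ge Z$. This gives uniqueness and monotonicity in $X$. The stated alternative is immediate from (2).

For (3), we may assume by symmetry that $\tilde Z\ge Z$. Then
$$\tilde q_i=\sigma_i\big(\tilde Z,\tilde t-(\tilde c_i'-c_i')(\tilde q_i)\big)\le\sigma_i(\tilde Z,t)+\Delta/b(\tilde Z)\le q_i+\Delta/b(\tilde Z).$$
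Together with $\sum_i(\tilde q_i-q_i)\ge-|\tilde X-X|$, this proves (3). ■

Follower $i$ is *active* if $q_i>0$, which is equivalent to $\pi>c_i'(0)$. A point $(X,t)$ is *regular* if $\pi(X,t)\ne c_i'(0)$ for all $i$. With $b$ and $b'$ evaluated at $Z$, put
$$k_i=c_i''(q_i),\qquad g_i=b+q_ib',\qquad a_i=\begin{cases}1/(b+k_i)&\text{if $i$ is active,}\\0&\text{otherwise,}\end{cases}$$
$$D=1+\sum_ja_jg_j\ge1,\qquad e_i=D-g_i\sum_ja_j=1+b'\sum_ja_j(q_j-q_i).\tag{4}$$

**LEMMA 3.2** *Each line $X=\mathrm{const}$ or $t=\mathrm{const}$ contains at most $N$ irregular points. Near a regular point, $\mathbf q$ is $C^1$ (smooth if the costs are smooth), and*
$$\partial_Xq_i=-\frac{a_ig_i}{D},\qquad\partial_tq_i=\frac{a_ie_i}{D},\qquad\pi_X=-\frac bD.\tag{5}$$
*Moreover $P$ is $C^1$, with $P'=-\int(b/D)\rho\,dt<0$.*

*Proof* The price is strictly decreasing in $X$ by Lemma 3.1. We show that it is also injective in $t$. Suppose that $t<\tilde t$ give the same price $\pi$ at the same $X$. Then $Z<\tilde Z$. The active sets coincide, and they are nonempty because $\tilde Z>X$. An active follower satisfies
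$$c_i'(q_i)+Zb(Z)\,\frac{q_i}Z=\pi.$$
Since $Zb(Z)$ is nondecreasing and $c_i'$ is strictly increasing, $\tilde q_i/\tilde Z<q_i/Z$. Also $X/\tilde Z\le X/Z$. This is impossible, because the market shares sum to one in both cases. The first assertion follows.

Near a regular point the active set is constant. Since $H'=D\ge1$, the implicit function theorem applies. Differentiating (2) gives $dq_i=a_i(dt-g_i\,dZ)$ and $D\,dZ=dX+\sum_ja_j\,dt$, which yield (5). The last assertion follows from (3) and dominated convergence. ■

### 3.2 *The second derivative of the price*

For a fixed active set, we regard the quantities in (4) as functions of independent nonnegative variables $(X,\mathbf q,\mathbf k)$, with $Z=X+\sum q_j$. Where $e_j\neq0$, define
$$F_j=\frac{b\,a_j^2g_j^2}{D^2e_j}.$$
Sums below run over active followers.

**LEMMA 3.3**

(i) *For each active set there is a smooth function $\Phi(X,\mathbf q,\mathbf k)$ on the closed orthant, independent of the costs, such that for smooth costs, at regular points,*
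$$\pi_{XX}=\Phi+\sum_j\frac{b\,a_j^3g_j^2}{D^3}\,c_j'''(q_j).\tag{6}$$
*If $e_j\ne0$ for all active $j$, then*
$$\pi_{XX}=\Phi+\sum_jF_j\,\partial_tk_j.\tag{7}$$

(ii) *For distinct active $i,j$ with $e_ie_j\ne0$,*
$$\frac{\partial F_j}{\partial k_i}-\frac{\partial F_i}{\partial k_j}=\frac{b\,a_i^2a_j^2\,(b')^3(q_i-q_j)^3}{e_i^2e_j^2}.\tag{8}$$

*Proof*

*Part (i)* Let $W=-b/D$ and $\Phi=W_X-\sum_jW_{q_j}a_jg_j/D$. We have $W_{k_j}=-ba_j^2g_j/D^2$. By (5),
$$\partial_Xk_j=-c_j'''a_jg_j/D,\qquad \partial_tk_j=c_j'''a_je_j/D.$$
Both formulas follow from the chain rule.

*Part (ii)* Put $\lambda_j=g_j/e_j$. From $\partial_{k_i}D=-a_i^2g_i$ and $\partial_{k_i}e_j=-a_i^2(g_i-g_j)$ we get
$$\frac{\partial F_j}{\partial k_i}=\frac{ba_i^2a_j^2}{D^2}\left(\frac{2g_ig_j\lambda_j}{D}+(g_i-g_j)\lambda_j^2\right).$$
By (4), $\lambda_i-\lambda_j=D(g_i-g_j)/(e_ie_j)$. The left side of (8) therefore equals
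$$\frac{ba_i^2a_j^2}{D^2}(g_i-g_j)(\lambda_i^2+\lambda_j^2-2\lambda_i\lambda_j)=\frac{ba_i^2a_j^2(g_i-g_j)^3}{e_i^2e_j^2}.$$
Finally, $g_i-g_j=b'(q_i-q_j)$. ■

## 4. Existence of equilibrium for small leaders

For $\alpha\in[0,1]$, consider the following conditions:

(a) $N=1$, or $p$ is affine;

(b) $N\ge2$, $(N-1)\kappa\le1$ and $\alpha>1/2$;

(c) $\alpha=1$.

We use the Young–Loève inequality [6,17]. If $f$ and $h$ are $\alpha$-Hölder on $[s,t]$ with $\alpha>1/2$, and $[\,\cdot\,]_\alpha$ denotes the Hölder seminorm, then
$$\left|\int_s^tf\,dh-f(s)\big(h(t)-h(s)\big)\right|\le C_\alpha[f]_\alpha[h]_\alpha(t-s)^{2\alpha},\tag{9}$$
where $C_\alpha$ depends only on $\alpha$.

**PROPOSITION 4.1** *Suppose that the followers' costs are $C^{2,\alpha}$ and that one of* (a)–(c) *holds. Then $P(X)-\Gamma X^2/2$ is concave on $[0,1]$ for some $\Gamma>0$.*

*Proof* Extend $c_i''$ to the left by the constant $c_i''(0)$ and mollify it, keeping $c_i'(0)$ fixed. By Lemma 3.1, the totals of the approximating markets have a common bound $\bar Z$ on $[0,1]\times[0,T]$, and their expected prices converge to $P$. On $[0,\bar Z]$ the mollified second derivatives have common positive lower bounds, upper bounds and Hölder constants. It thus suffices to treat smooth costs, with constants depending only on these bounds and on $p,\rho,T,N,\alpha$. "Bounded" is meant in this sense below.

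Fix $t$ and let $X$ increase. The price falls, so followers only leave the market. At an exit $D$ drops, and $\pi_X=-b/D$ jumps downwards. Consequently, for $0\le X_1<X_2\le1$,
$$P'(X_2)-P'(X_1)\le\int_{X_1}^{X_2}\int_0^T\pi_{XX}\,\rho\,dt\,dX,$$
where $\pi_{XX}$ is taken at regular points. We must bound the inner integral. In case (c) this is immediate from (6).

For the other cases, fix $X$. The irregular points divide $[0,T]$ into at most $N+1$ intervals, each with a constant active set. On such an interval $(t_0,t_1)$ put
$$Y(t)=\int_{t_0}^t\sum_jF_j\,dk_j.$$
We check below that $e_j>0$, so that (7) applies. Integration by parts gives
$$\Big|\int_{t_0}^{t_1}\rho\,dY\Big|\le(\sup\rho+\operatorname{Var}\rho)\sup|Y|.$$
As $\Phi$ is bounded, it remains to bound $Y$.

*Case (a).* All $g_j$ equal $g_1$. Thus $e_j=1$ and $F_j=\partial G/\partial k_j$, where $G=bg_1/D$. Hence
$$Y'=\frac{dG}{dt}-\sum_jG_{q_j}\partial_tq_j.$$
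Both $G$ and the last sum are bounded, so $Y$ is bounded.

*Case (b).* The lower bound on $c_j''$ gives $ba_j\le\zeta$ for a constant $\zeta<1$. By (4),
$$e_i\ge\begin{cases}1+\zeta Zb'/b&\text{if }b'\le0,\\1-\zeta(N-1)Zb'/b&\text{if }b'>0.\end{cases}\tag{10}$$
In both cases $e_i\ge1-\zeta$. By (3), $\mathbf q$ is Lipschitz in $t$ with a bounded constant. Hence $k_j$ and $F_j$ are bounded and have bounded $\alpha$-Hölder seminorms in $t$. Now (9) bounds $Y$. ■

**THEOREM 4.2** *Suppose that Assumptions 2.1 and 2.2 hold, that the followers' costs are $C^{2,\alpha}$, and that one of* (a)–(c) *holds. For every $M\ge1$ there is $K>0$ such that any $M$ leaders of size $K$ have exactly one equilibrium.*

*Proof* Let $\lambda=\min_{[0,1]}|P'|$ and $K=\min(1/M,\lambda/\Gamma)$. On $[0,1]\times[0,K]$, the marginal revenue $R(X,x)=P(X)+xP'(X)$ is nonincreasing in $X$ by Proposition 4.1, and strictly decreasing in $x$. This is the familiar condition of [9].

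Each leader's profit is thus concave in its own quantity on $[0,K]^M$. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has an equilibrium [12, Theorem 1]. Since best responses lie in $[0,K)$, it is also an equilibrium of the unrestricted game.

Let $x$ and $\tilde x$ be equilibria with totals $X\le\tilde X$. If $\tilde x_l>x_l$ for some leader $l$, the first-order conditions give
$$0=R(\tilde X,\tilde x_l)-C_l'(\tilde x_l)<R(X,x_l)-C_l'(x_l)\le0,$$
a contradiction. So $\tilde x\le x$ componentwise, and $X\le\tilde X$ forces $\tilde x=x$. ■

## 5. Nonexistence of two-leader equilibrium

### 5.1 *From nonconcavity to nonexistence*

That a jump in a reaction curve can destroy equilibrium is classical [9,11]. The next lemma produces such a jump from a failure of concavity, however slight.

**LEMMA 5.1** *Let $C$ be the cost of a leader of size $K$. Suppose that on some interval $[0,x_1]$ the function $xP(x)-C(x)$ has positive derivative and is not concave. Then there are $\beta\ge0$ and a convex quadratic $C_B$ such that the leaders with costs $C_A(x)=C(x)+\beta x$ and $C_B$ both have size $K$ and have no equilibrium.*

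*Proof* Note that $x_1<K$. Put $f_y(x)=xP(x+y)-C(x)$. There are $0\le u<x_0<v\le x_1$ such that $f_0(x_0)$ lies strictly below the chord of $f_0$ over $[u,v]$. Choose $\varepsilon>0$ so small that $J=[x_0-\varepsilon,x_0+\varepsilon]\subset(u,v)$ and that, for $0\le y\le\varepsilon$,

- $f_y'>0$ on $[0,x_1]$;
- on $J$, the function $f_y$ lies strictly below its chord over $[u,v]$.

Next choose $y_0\in(0,\varepsilon]$ small enough, and then a number $\beta_B$, so that with $X_\pm=x_0\pm\varepsilon+y_0$,
$$P(X_+)<\beta_B<P(X_-)-y_0\max_{[0,x_0]}|P'|.\tag{11}$$
Define $C_B'(y)=\beta_B+2(p(0)+T-\beta_B)(y-y_0)/K$. Since $\beta_B<p(0)+T$ and $y_0<K/2$, this cost is convex and has size $K$.

For $\beta\ge0$, the maximizers of $f_{y_0}(x)-\beta x$ lie in $[0,K]\setminus J$. They are to the right of $J$ when $\beta=0$, and to its left when $\beta$ is large. The values of $\beta$ with a maximizer on the left, and those with a maximizer on the right, form two nonempty closed sets covering $[0,\infty)$. Fix $\beta$ in their intersection. Leader $A$ then has best responses to $y_0$ on both sides of $J$.

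We recall the standard fact that the total supply after a best response is nondecreasing in the rival's supply (see [1]). Suppose that $y<\tilde y$ led to optimal totals $X>\tilde X$. Both totals are feasible in both problems. Adding the two optimality inequalities gives
$$(\tilde y-y)\big(P(X)-P(\tilde X)\big)\ge\big[C_A(X-y)-C_A(\tilde X-y)\big]-\big[C_A(X-\tilde y)-C_A(\tilde X-\tilde y)\big].$$
The right side is nonnegative by convexity, while the left side is negative. This proves the fact.

It follows that whenever $x$ is a best response of $A$ to $y$, the total $X=x+y$ satisfies
$$y\le y_0,\ X\le X_-\qquad\text{or}\qquad y\ge y_0,\ X\ge X_+.$$
By (11), the marginal profit $P(X)+yP'(X)-C_B'(y)$ of leader $B$ is positive in the first case. It is negative in the second, where $y>0$. So $y$ is never a best response to $x$. ■

### 5.2 *Perturbations of the followers' costs*

For the rest of this section, $N\ge2$ and followers $2,\dots,N$ have the same cost. By uniqueness they have the same output. For $0<\alpha<1$ and a pair $m=(m_1,m_2)$ of $C^1$ functions on $[0,\infty)$, let
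$$\|m\|=\max_j\big(|m_j(0)|+\sup|m_j'|+[m_j']_\alpha\big).$$
Let $\mathcal B_\alpha$ be the Banach space obtained as the closure of the smooth pairs of finite norm.

A *base market* is a pair of smooth costs $c_1^0,c_2^0$ whose second derivatives are bounded away from zero. Each small $m\in\mathcal B_\alpha$ defines $C^{2,\alpha}$ costs satisfying Assumption 2.2 through $c_j'=(c_j^0)'+m_j$. We write $P_m$ for the expected price.

We call the base market *$\alpha$-unstable* if there are $\bar X>0$ and an open ball $U$ of such perturbations, centred at $0$, with two properties.

1. For $m\in U$, all followers are active on $[0,\bar X]\times[0,T]$. In particular, for smooth $m$, $P_m$ is smooth on $[0,\bar X]$ and $P_m''=\int\pi_{XX}\rho\,dt$.
2. For every smooth $m\in U$ and every $X_0\in(0,\bar X)$, each neighbourhood of $m$ contains smooth pairs $\tilde m$ with $P_{\tilde m}''(X_0)$ positive and arbitrarily large.

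**LEMMA 5.2** *If the base market is $\alpha$-unstable, then a dense $G_\delta$ set of $m\in U$ has the following property: for every real $r$, the function $XP_m(X)-rX^2$ is concave on no nondegenerate subinterval of $[0,\bar X]$.*

*Proof* Fix an integer $r$ and a nondegenerate interval $J\subset[0,\bar X]$ with rational endpoints. By (3), the set of $m\in U$ for which the function is concave on $J$ is closed in $U$. For smooth $m$ in this set and $X_0$ interior to $J$,
$$X_0P_m''(X_0)\le2r-2P_m'(X_0).$$
The right side is bounded on $U$ by Lemmas 3.1 and 3.2. Since smooth pairs are dense, property 2 shows that the set has empty interior. Baire's theorem completes the proof. ■

### 5.3 *Oscillating costs*

**PROPOSITION 5.3** *If $N\ge2$ and $p$ is not affine, there is a $\frac12$-unstable base market with quadratic costs.*

*Proof*

*Step 1: the base market.* Choose $Z_0>0$ with $b'(Z_0)\ne0$, and let $\varsigma$ be the sign of $b'(Z_0)$. Choose $\bar q_1>\bar q_2>0$ with $\bar q_1+(N-1)\bar q_2=Z_0$, and set
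$$(c_j^0)'(q)=p(Z_0)-b(Z_0)\bar q_j+\gamma(q-\bar q_j).$$
The equilibrium at $(X,t)=(0,0)$ is $\bar{\mathbf q}=(\bar q_1,\bar q_2,\dots,\bar q_2)$. While $\mathbf q(0,t)$ stays in a fixed small neighbourhood of $\bar{\mathbf q}$, formulas (4) and (5) give $e_j=1+O(1/\gamma)$ and $\partial_tq_j=O(1/\gamma)$. Hence $\mathbf q(0,t)\to\bar{\mathbf q}$ and $e_j\to1$ uniformly on $[0,T]$ as $\gamma\to\infty$.

Fix a large $\gamma$. By (3), there are $\bar X$, $U$ and $\eta\in(0,1)$ such that, for all $m\in U$ and $(X,t)\in[0,\bar X]\times[0,T]$,
$$q_2,\quad q_1-q_2,\quad\varsigma b',\quad b,\quad a_j,\quad e_j,\quad D\quad\text{all lie in }[\eta,1/\eta].\tag{12}$$
This gives property 1.

*Step 2: the perturbation.* Fix a smooth $m\in U$ and $X_0\in(0,\bar X)$. All quantities are now evaluated at $X_0$, and a dot denotes $\partial_t$. By (5) and (12), $w_j=1/\dot q_j$ lies in $[\eta^3,\eta^{-3}]$. Extend the inverse of $t\mapsto q_j(t)$ to a smooth compactly supported function $\theta_j$ on $[0,\infty)$, so that
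$$\theta_j(q_j(t))=t\quad(0\le t\le T),\qquad|\theta_j'|\le\Theta:=2\eta^{-3}.$$
For $\delta>0$ and large $n$, add to $m$ the pair
$$\mu_1=\delta n^{-3/2}\sin(n\theta_1),\qquad\mu_2=-\varsigma\delta n^{-3/2}\cos(n\theta_2).$$
For all sufficiently large $n$,
$$|\mu_j|\le\delta n^{-3/2},\qquad|\mu_j'|\le\delta\Theta n^{-1/2},\qquad|\mu_j''|\le2\delta\Theta^2n^{1/2}.\tag{13}$$

Any finite sum of pairs satisfying (13), with frequencies $n_1\ge1$ and $n_{r+1}\ge4n_r$, has norm at most $12\delta\Theta^2$. Indeed, over a distance $d$ the derivative of each component changes by at most
$$2\delta\Theta^2\sum_r\min\big(n_r^{-1/2},\,n_r^{1/2}d\big)\le8\delta\Theta^2d^{1/2},$$
as one sees by splitting the sum at $n_r=1/d$. The other two terms of the norm contribute at most $4\delta\Theta^2$.

Given a neighbourhood of $m$ in $U$, fix $\delta$ so small that it contains the closed ball of radius $12\delta\Theta^2$ about $m$.

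*Step 3: the effect of one perturbation.* Tildes refer to $m+\mu$. The $O$-terms are uniform in $t$ as $n\to\infty$, with constants that may depend on $m$, $\theta_j$ and $\delta$. Put $v_j=\tilde k_j-k_j$.

By (3), $\tilde{\mathbf q}-\mathbf q=O(n^{-3/2})$. Hence $v_j=\mu_j'(q_j)+O(n^{-1})$. By (5), $\dot{\tilde{\mathbf q}}-\dot{\mathbf q}=O(n^{-1/2})$. Since $\mu_j'''=O(n^{3/2})$, it follows that $\dot v_j=\mu_j''(q_j)\dot q_j+O(1)$. Explicitly, $v_2=\dots=v_N$ and
$$\begin{aligned}v_1&=\delta n^{-1/2}w_1\cos nt+O(n^{-1}),&\dot v_1&=-\delta n^{1/2}w_1\sin nt+O(1),\\v_2&=\varsigma\delta n^{-1/2}w_2\sin nt+O(n^{-1}),&\dot v_2&=\varsigma\delta n^{1/2}w_2\cos nt+O(1).\end{aligned}$$
Taylor's formula gives $\tilde F_j=F_j+\sum_i(\partial F_j/\partial k_i)v_i+O(n^{-1})$. So by (7),
$$\tilde\pi_{XX}-\pi_{XX}=\sum_jF_j\dot v_j+\sum_{i,j}\frac{\partial F_j}{\partial k_i}\,v_i\dot v_j+O(n^{-1/2}).$$

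Integrate against $\rho$. The first sum contributes $O(n^{-1/2})$, by integration by parts, because $F_j\rho$ has bounded variation and does not depend on $n$. For the second sum we use the Riemann–Lebesgue lemma. For $j\ge2$, the products $v_1\dot v_j$ and $v_j\dot v_1$ converge weakly to $\varsigma\delta^2w_1w_2/2$ and $-\varsigma\delta^2w_1w_2/2$, respectively. All other products converge weakly to zero. By (8),
$$\lim_{n\to\infty}\big(P_{m+\mu}''(X_0)-P_m''(X_0)\big)=\frac{(N-1)\delta^2}2\int_0^T\frac{b\,a_1^2a_2^2\,|b'|^3(q_1-q_2)^3}{e_1^2e_2^2}\,w_1w_2\,\rho\,dt.$$
By (12), the limit is at least $2\eta_1\delta^2$, where $\eta_1>0$ depends only on $\eta$. Every sufficiently large $n$ therefore raises $P''(X_0)$ by at least $\eta_1\delta^2$.

*Step 4: iteration.* Repeat the construction at $m+\mu$, with the same $\delta$, new functions $\theta_j$, and a sufficiently large frequency that is at least four times the previous one. Continue in this way. By Step 2, all iterates remain in the prescribed neighbourhood, so $\Theta$ and $\eta_1$ do not change. After $r$ steps, $P''(X_0)$ has risen by at least $r\eta_1\delta^2$. This proves property 2. ■

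### 5.4 *A follower whose output ignores the shock*

When $(N-1)\kappa>1$, the coefficient $e_1$ can vanish. One follower's output can then be constant over a range of shocks, and averaging does not smooth its cost there.

**PROPOSITION 5.4** *If $N\ge2$ and $(N-1)\kappa>1$, there is a base market that is $\alpha$-unstable for every $\alpha\in(0,1)$.*

*Proof*

*Step 1: the base market.* Choose $Z_0$ with $(N-1)Z_0b'(Z_0)>b(Z_0)$. For small $\bar q_2>0$ and $\bar q_1=Z_0-(N-1)\bar q_2$, we have
$$\bar k:=(N-1)b'(Z_0)(\bar q_1-\bar q_2)-b(Z_0)>0.$$
Since $\rho$ is continuous off a countable set, it is positive near some $t_0\in(0,T)$. Prescribe
$$(c_j^0)'(\bar q_j)=p(Z_0)+t_0-b(Z_0)\bar q_j,\qquad(c_1^0)''(\bar q_1)=1,\qquad(c_2^0)''(\bar q_2)=\bar k.$$
The equilibrium at $(0,t_0)$ is then $(\bar q_1,\bar q_2,\dots,\bar q_2)$. When all followers are active, (4) reads
$$e_1=a_2\big[k_2+b-(N-1)b'(q_1-q_2)\big],\qquad e_2=1+a_1b'(q_1-q_2).\tag{14}$$
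Thus $e_1=0$ and $\dot q_2>0$ at $(0,t_0)$. There, the $t$-derivative of the bracket is $(c_2^0)'''(\bar q_2)\dot q_2$ plus terms that are already determined. Choose $(c_2^0)'''(\bar q_2)$ to make this derivative nonzero. Then $e_1(0,\cdot)$ changes sign at $t_0$.

Define the costs first on $[\bar q_j/2,\infty)$, with these data and with second derivatives bounded away from zero. For $t\le T$, an active follower has $(c_j^0)'(q_j)\le p(0)+T$. So all outputs have a bound $\hat q$ that does not depend on the costs on $[0,\bar q_j/2]$. Extend $(c_j^0)''$ smoothly and positively to that interval, with an integral so large that $(c_j^0)'(0)<p(N\hat q)$. All followers are then active on $\{0\}\times[0,T]$.

Choose $t_-<t_0<t_+$ in $(0,T)$ such that $\rho>0$ on $[t_-,t_+]$ and $e_1(0,t_-)e_1(0,t_+)<0$. Fix $\alpha$. By (3), there are $\bar X$ and $U$ such that property 1 holds and $e_1(X,t_-)e_1(X,t_+)<0$ for all $m\in U$ and $X\le\bar X$.

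*Step 2: making $q_1$ constant.* Fix a smooth $m\in U$ and $X_0\in(0,\bar X)$. There is $t^*\in(t_-,t_+)$ with $e_1(X_0,t^*)=0$. Let $q_1^*,q_2^*$ be the outputs there. For $s$ near $q_2^*$, put $z(s)=X_0+q_1^*+(N-1)s$ and
$$\varphi(s)=c_1'(q_1^*)+b(z(s))(q_1^*-s),\qquad\tau(s)=c_1'(q_1^*)+b(z(s))q_1^*-p(z(s)).$$
By (2), $\varphi(q_2^*)=c_2'(q_2^*)$ and $\tau(q_2^*)=t^*$. By (14), $\varphi'(q_2^*)=c_2''(q_2^*)$. By the strict form of (1), $\tau'>0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Add to $m_2$ the function
$$h(s)=\chi\big((s-q_2^*)/\ell\big)\big(\varphi(s)-c_2'(s)\big).$$
As $\ell\to0$ we have $h'=O(\ell)$ and $h''=O(1)$, so this perturbation has norm $O(\ell^{1-\alpha})$. Fix $\ell$ so small that the new pair lies in the interior of the prescribed neighbourhood of $m$.

For $|s-q_2^*|\le\ell/2$, the vector $(q_1^*,s,\dots,s)$ now solves (2) at $(X_0,\tau(s))$. Hence $q_1(X_0,t)=q_1^*$ on a compact interval $I$ around $t^*$ with $\int_I\rho\,dt>0$.

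*Step 3: bending the cost of follower 1.* For $\Lambda>0$, add to $m_1$ the function $\psi$ defined by
$$\psi(q_1^*)=\psi'(q_1^*)=0,\qquad\psi''(s)=\Lambda\chi\big((s-q_1^*)/\ell_\Lambda\big).$$
Its norm is $O(\Lambda\ell_\Lambda^{1-\alpha})$, and we choose $\ell_\Lambda$ so that this tends to zero as $\Lambda\to\infty$.

On $\{X_0\}\times I$, neither $\mathbf q$ nor $\mathbf k$ changes. By (6), $\pi_{XX}$ increases there by $\Lambda ba_1^3g_1^2/D^3$, a positive multiple of $\Lambda$. For the remaining $t\in[0,T]$, formula (6) bounds $\pi_{XX}$ below uniformly for large $\Lambda$, because $\psi''\ge0$ and $\mathbf q,\mathbf k$ stay bounded. Hence $P''(X_0)\to\infty$, which proves property 2. ■

Note that Proposition 3.4(iii) of [16] states that each follower's output increases with an additive shock. Under our assumptions, (5) and (10) confirm this when $(N-1)\kappa\le1$. It needs such a restriction: when $(N-1)\kappa>1$, the base market above has $\partial_tq_1<0$ on one side of $t_0$.

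### 5.5 *Sharpness of the thresholds*

We can now prove the converse of Theorem 4.2.

**THEOREM 5.5** *Let $p$ and $\rho$ satisfy Assumption 2.1, let $\alpha\in[0,1]$, and suppose that none of* (a)–(c) *holds. Then there are $C^{2,\alpha}$ follower costs with positive second derivatives such that, for every $K>0$, some two leaders of size $K$ with convex quadratic costs have no equilibrium.*

*Proof* We have $N\ge2$, $p$ is not affine, and $\alpha<1$. If $\alpha\le1/2$, apply Proposition 5.3, noting that $C^{2,1/2}\subset C^{2,\alpha}$. Otherwise $(N-1)\kappa>1$, and Proposition 5.4 applies. In either case, take follower costs given by Lemma 5.2.

Given $K$, let $C(x)=(P(0)-1)x+\gamma x^2/2$, with $\gamma>0$ large enough for size $K$. The derivative of $xP(x)-C(x)$ equals $1$ at zero, so it is positive on some $[0,x_1]\subset[0,\bar X]$. By Lemma 5.2 the function is not concave there. Lemma 5.1 now applies. ■

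## 6. Existence for all follower costs

The size $K$ in Theorem 4.2 may depend on the followers' costs. We finally ask when one size works for all of them. For affine demand $p(Z)=p_0-bZ$, define the signed measure
$$\nu_K=-bK\,d\rho-2\rho\,dt,$$
where $d\rho$ is the distributional derivative of $\rho$ on $\mathbb R$. Let $V_K$ be the mass of its positive part.

**THEOREM 6.1** *Let Assumption 2.1 hold and let $K>0$.*

(i) *Suppose $p$ is affine. An equilibrium exists for all $N$ followers and all pairs of leaders of size $K$ satisfying Assumption 2.2 if and only if $NV_K\le2$.*

(ii) *Suppose $p$ is not affine and $N\ge2$. Then there are smooth follower costs with positive second derivatives, and two leaders of size $K$ with convex quadratic costs, for which no equilibrium exists.*

*Proof*

*Part (i)* System (2) depends on $(X,t)$ only through $u=t-bX$. Hence $1/D=r(u)$ for a Borel function $r$ with values in $[1/(N+1),1]$, and
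$$P'(X)=-b\int r(u)\rho(u+bX)\,du.$$
By Fubini's theorem, $P'$ is Lipschitz with $P''(X)=-b^2\int r(t-bX)\,d\rho(t)$ almost everywhere. Since $\nu_K(\mathbb R)=-2$, the negative part of $\nu_K$ has mass $V_K+2$. Therefore, almost everywhere,
$$2P'(X)+KP''(X)=b\int r(t-bX)\,d\nu_K(t)\le b\left(V_K-\frac{V_K+2}{N+1}\right)=\frac{b(NV_K-2)}{N+1}.\tag{15}$$
If $NV_K\le2$, then $2P'+xP''\le0$ almost everywhere for $0\le x\le K$, because $P'<0$. Each leader's profit is concave on $[0,K]$, and an equilibrium exists as in Theorem 4.2.

Suppose $NV_K>2$. The bound in (15) is attained by the function equal to $1$ on a positive Hahn set of $\nu_K$ and to $1/(N+1)$ elsewhere. Approximate this function in $L^1(|\nu_K|)$ by a smooth $r_0$, with values in a compact subinterval of $(1/(N+1),1)$, such that $\int r_0\,d\nu_K>0$. Then $\int r_0\,d\nu_{x_0}>0$ for some $x_0\in(0,K)$. Put $r(u)=r_0(u+bx_0)$, and define an increasing diffeomorphism $q$ of $\mathbb R$ and a cost $c$ by
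$$q'(u)=\frac{1-r(u)}{Nb},\qquad q(-bK)=1,\qquad c'(q(u))=p_0+u-(N+1)b\,q(u).$$
Then $c''=b\big((N+1)r-1\big)/(1-r)>0$.

Give every follower the cost $c$. For $u\ge-bK$ each supplies $q(u)$, and $\pi_X=-b\,r(u)$. Thus $P$ is smooth on $[0,K]$, and
$$2P'(x_0)+x_0P''(x_0)=b\int r_0\,d\nu_{x_0}>0.$$
Fix $x_1\in(x_0,K)$. Let $C'$ be a constant smaller than $\min_{[0,x_1]}(xP)'$ on $[0,x_1]$, and let it then increase smoothly so that $C'(K)\ge p(K)+T$. Lemma 5.1 gives two leaders of size $K$ with no equilibrium.

*Part (ii)* Take the market of Theorem 5.5 with $\alpha=1/2$ and the given $K$. Mollify the followers' costs as in Proposition 4.1. By Lemma 3.1, the expected prices converge locally uniformly. If infinitely many of the approximating games had equilibria, these would have a limit point in $[0,K]^2$, which would be an equilibrium of the original game. So all but finitely many of them have none. ■

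For a uniform shock on $[0,T]$ we have $V_K=bK/T$, and the condition in Part (i) becomes $T\ge NbK/2$. With affine demand, a wide enough uniform shock therefore guarantees an equilibrium for all admissible followers and all pairs of leaders of size $K$. By Part (ii), once demand has any curvature and there are at least two followers, no admissible density gives this guarantee.
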